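# Padded Substructure Processing Beats Coarsening under Every Non-Degenerate Pooling Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled-Substructure-Aware GNNs (PSA-GNNs) process the clusters found by graph pooling, together with their boundaries, instead of collapsing them. Sbicego, Dong and Thanou proved that this is more expressive than coarsening for *some* pooling policy, using one pair of graphs with a hand-picked partition. We prove it for *every* policy that avoids three degenerate partition shapes. On those three shapes the two architectures have equal power on regular graphs. Our main result has two sides. For all but an exponentially small fraction of regular graphs, six PSA-GNN layers identify the graph up to isomorphism under all non-trivial partitions simultaneously. Under any non-degenerate policy, coarsening instead reduces a typical $n$-node regular graph to a summary shared by $e^{\Theta(tn)}$ non-isomorphic graphs, where $t$ measures how far the partition is from trivial. We also show that message passing inside clusters strictly improves on immediate coarsening for every non-trivial policy that keeps a cluster of linear size.

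## 1 Introduction

Graph pooling groups nodes into clusters and continues the computation on a coarsened graph [2]. Clusters derived from the topology can lift a GNN above the Weisfeiler–Leman (1-WL) test [4], but coarsening discards much of the structure they expose. Sbicego, Dong and Thanou [1] compare three ways of using a partition. Pool-GNN coarsens immediately, IP-GNN first passes messages inside each cluster, and PSA-GNN keeps every cluster with its boundary throughout the network. Their Propositions 3 and 4 show that each model subsumes the previous one, and that each inclusion is strict for a suitably chosen partition.

These separations do not tell us what happens under a given pooling algorithm, which may never return the partitions used in the examples. They also leave open whether the gap concerns a few graphs or most of the graphs on which message passing fails.

The difficulty is that a policy sees the graph before choosing among $n^{\Theta(n)}$ partitions, and that its clusters carry no names. It might therefore find a partition under which all nodes still look alike. We show that on almost every regular graph no such partition exists. Our contributions are as follows.

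- **Identification under All Partitions (Section 3.2).** Six padded PSA-GNN layers distinguish almost every regular graph from all non-isomorphic graphs, even when an adversary picks the non-trivial partition.

- **A Tight Bound on the Loss from Coarsening (Section 3.2).** For an arbitrary non-degenerate policy, we determine how many graphs share the information available to IP-GNN, up to a constant in the exponent. With the previous result, this makes the hierarchy strict for all such policies.

- **Within-Cluster Message Passing (Section 3.2).** Every non-trivial policy that keeps a cluster of linear size separates IP-GNN from Pool-GNN on $e^{\Omega(n^2)}$ graphs.

- **Limits (Section 3.3).** We show that the degenerate shapes must be excluded, that padding is needed, and that the lower step of the hierarchy collapses for clique pooling.

## 2 Background

**Notation.** Graphs are simple, have node set $V=[n]$, and carry constant node features. We write $N(v)$ for the neighborhood of $v$ and $d_S(v)=|N(v)\cap S|$. Double braces denote multisets. In a partition $\mathcal P$ of $V$, the cluster containing $v$ is $C(v)$.

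A *policy* $\Pi$ is any map that assigns a partition $\Pi(G)$ to each labeled graph $G$. We require neither efficiency nor equivariance, so tie-breaking rules and randomized algorithms with a fixed seed are included. All our separations use pairwise non-isomorphic graphs.

**Definition 1** (Expressivity, following [1, 4]). Fix a policy. An architecture *separates* two graphs if one of its networks gives them different outputs. It is *at least as expressive* as a second architecture if it separates every pair that the second does. It is *strictly more expressive* if it also separates some further pair.

**Coarsening architectures.** Pool-GNN passes messages on $G$, reduces each cluster to a supernode, and passes messages on the coarsened graph. We allow that graph to record the number of edges between any two clusters. IP-GNN adds message passing on each induced subgraph $G[C]$ before the reduction.

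**PSA-GNN.** The *padded subgraph* $\hat G_C$ consists of the cluster $C$, all edges with an endpoint in $C$, and the endpoints of these edges. Nodes of $C$ are marked *core* and the others *halo*. A layer of [1] computes
$$
X_C'=L^{\rm sg}(\hat G_C,X_C)+L^{\rm graph}(G,\bar X)\big|_{V(\hat G_C)},
$$
where $\bar X(v)$ is the mean of the features of all copies of $v$. At the end, each subgraph is pooled to a vector. These vectors enter either a *DeepSets readout* or a GNN on the coarsened graph, called the *supergraph readout*. PSA-GNN means this padded model unless stated otherwise.

**Regular graphs.** Let $\mathcal R_{n,d}$ be the set of $d$-regular graphs on $[n]$, with $nd$ even. Ordinary message passing is constant on this set. Put $p=d/(n-1)$ and $q=1-p$. McKay and Wormald [7] proved that, for $p$ bounded away from $0$ and $1$,
$$
|\mathcal R_{n,d}|\sim\sqrt2\,e^{1/4}\,(p^pq^q)^{\binom n2}\binom{n-1}{d}^{n}. \tag{1}
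$$
By (1) and a Chernoff bound on the number of edges, all but an $e^{-\Omega(n^2)}$ fraction of the regular graphs on $[n]$ have $0.48\le p\le0.52$.

## 3 From One Policy to All Policies

### 3.1 Partitions and Their Summaries

We first single out the partitions that do too little pooling to create a gap.

**Definition 2.** Let $\mathcal P$ have $m$ clusters, the largest of size $s$. It is *trivial* if $m\in\{1,n\}$. It is *degenerate* if it is trivial or has cluster sizes $n-1$ and $1$. We set
$$t(\mathcal P)=\min\{n-m,\;n-s\}.$$
The *summary* $\Sigma(G,\mathcal P)$ consists of $\mathcal P$, all edges inside clusters, and the number of edges between every two clusters. An isomorphism of summaries is a node bijection preserving these data.

On $\mathcal R_{n,d}$, the first stage of an IP-GNN gives every node the same feature. Its output is therefore a function of the isomorphism type of the summary. This remains true if the later stages use complete isomorphism tests in place of message passing.

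Fix a constant $\kappa\in(0,0.48]$ and assume $\kappa\le p\le1-\kappa$. If $0.48\le p\le0.52$, we call every non-trivial partition *admissible*. At other densities we additionally require that clusters of size exactly two cover at most $(1-\kappa)n$ nodes.

### 3.2 Expressivity under Arbitrary Policies

An architecture *identifies* $(G,\mathcal P)$ if it separates it from every partitioned graph, regular or not, that is not isomorphic to it. Our main theorem says that padding typically retains the whole graph, while coarsening loses $\Theta(tn)$ bits.

**Theorem 3.** There are $c>0$ and $n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, $\kappa\le p\le1-\kappa$ and $\mathcal R=\mathcal R_{n,d}$. Then some $\mathcal R^*\subseteq\mathcal R$ with $|\mathcal R^*|\ge(1-e^{-cn})|\mathcal R|$ satisfies:

**(a) Identification.** For every $G\in\mathcal R^*$ and every admissible $\mathcal P$, six-layer PSA-GNN with DeepSets readout identifies $(G,\mathcal P)$.

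**(b) Loss.** For every policy $\Pi$, the following holds for all but $e^{-cn}|\mathcal R|$ graphs $G\in\mathcal R^*$. If $\Pi(G)$ is non-degenerate and $t=t(\Pi(G))$, then the graphs $H\in\mathcal R^*$ with
$$\Sigma(H,\Pi(H))\cong\Sigma(G,\Pi(G))$$
represent between $e^{ctn}$ and $2^{2tn}$ isomorphism classes.

**(c) Strictness.** Let $\Pi$ be any policy that returns a non-degenerate admissible partition on more than $2e^{-cn}|\mathcal R|$ graphs of $\mathcal R$. Under $\Pi$, PSA-GNN with supergraph readout is strictly more expressive than IP-GNN. More precisely, for the value $t\ge1$ of one of these partitions, there are at least $e^{ctn}$ pairwise non-isomorphic graphs on which every IP-GNN is constant and one six-layer PSA-GNN is injective.

The hypothesis of (c) is needed for only one pair $(n,d)$. Taking $d$ close to $n/2$ shows that the conclusion holds for:

- every policy that returns between $3$ and $n-1$ clusters, such as pooling at a fixed ratio or into a fixed number $m\ge3$ of parts;
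- CliquePool [9], with ties broken in any way that yields a partition;
- exact modularity maximization, and any heuristic, such as Leiden [10], provided it reaches positive modularity on more than a $2e^{-cn}$ fraction of $\mathcal R$.

If both the number of clusters and their sizes are at most $(1-\varepsilon)n$, then $t\ge\varepsilon n$. The separating family then has size $e^{\Theta(n^2)}$, a constant power of the number of all $n$-node graphs.

The key step behind (a) concerns the first layer. There, a node learns how many neighbors it has in its own cluster, and the unordered list of its neighbor counts in the other clusters. We prove that no admissible partition gives the same data to all nodes (Lemma 9). Partitions into pairs are the critical case, because their number cancels the probability of agreement up to a factor exponential in $n$. A Fourier estimate bounds the expected number of bad pairings at $p=1/2$ by $(8/(\pi e))^{n/2+o(n)}$, and $\pi e\approx8.54$.

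The lower step of the hierarchy is also strict for a broad class of policies.

**Theorem 4.** The constants of Theorem 3 can be chosen so that the following holds. Suppose that, on more than $2e^{-cn}|\mathcal R|$ graphs of $\mathcal R$, the policy $\Pi$ returns a non-trivial partition with a cluster of size at least $\kappa n$. Then there are at least $e^{cn^2}$ pairwise non-isomorphic graphs on which every Pool-GNN is constant and one IP-GNN is injective.

For example, Pool-GNN $<$ IP-GNN $<$ PSA-GNN (with supergraph readout) holds under every policy that returns a fixed number $m\ge3$ of clusters.

### 3.3 Limits of the Hierarchy

The next proposition explains the restrictions in the two theorems.

**Proposition 5.**

1. If $\Pi$ returns only degenerate partitions on $\mathcal R_{n,d}$, then IP-GNN and PSA-GNN with supergraph readout separate the same pairs in $\mathcal R_{n,d}$.
2. If all clusters returned by $\Pi$ are cliques, then IP-GNN and Pool-GNN are equally expressive.
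3. For even $n$, there is a policy returning partitions into pairs under which *unpadded* PSA-GNN with DeepSets readout is constant on $\mathcal R_{n,d}$.
4. If $d\ge1$ and $d^2+1<n$, there is a policy returning non-trivial partitions under which PSA-GNN with DeepSets readout takes only $e^{O(\sqrt n)}$ values on $\mathcal R_{n,d}$.

Thus none of the three degenerate shapes can be allowed in Theorem 3(c), and Theorem 4 needs some condition on the clusters. Identification under all partitions requires padding, and it fails for degrees $3\le d<\sqrt{n-1}$. All proofs appear in Appendices A and B.

## 4 Related Work

**Expressivity of pooling.** Bianchi and Lachi [3] give conditions under which pooling preserves 1-WL power, and Lachi et al. [4] give conditions under which it adds power. The three architectures studied here, and the weak inclusions between them, are taken from [1]. Hevapathige and Wang [13] analyze networks on invariant partitions whose parts carry distinct colors. In our setting the parts are anonymous and arbitrary.

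**Subgraph GNNs.** The PSA-GNN layer derives from DSS-GNN [6]. Bar-Shalom et al. [12] also index subgraphs by clusters, but use a full copy of the graph for each one. Zhang and Li [14] show that nested GNNs separate almost all pairs of regular graphs of small degree. That result concerns one specific policy, with a rooted subgraph at every node.

**Color refinement on random graphs.** Color refinement identifies almost all graphs [15]. The closest result to Theorem 3(a) is due to Isaev et al. [8]. They prove that for $d_0\le d\le n/2$, with $d_0$ a large constant, a random $d$-regular graph with high probability refines every non-constant initial *coloring* to a discrete one. A partition into anonymous clusters does not supply such a coloring. Obtaining one is the purpose of Lemma 9, and Proposition 5(4) shows that this step fails in part of the range covered by [8].

From a non-constant coloring onward, we follow the outline of their dense case. We include a short proof because we need exponential error bounds and a version inside clusters. The Fourier method of Lemma 6 adapts that of [7]. Edge switchings are a standard tool, and the bound on automorphisms through distinguishing sets is Babai's [16].

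## 5 Conclusion

The advantage of padded substructure processing over coarsening holds for every non-degenerate policy and on almost every regular graph. On these graphs, six padded layers recover the input, while coarsening merges exponentially many inputs.

The results are asymptotic and concern distinguishing power. We do not bound the network width or study training. Our separating graphs are dense, so a policy that is degenerate on nearly all dense regular graphs is not covered. This may be the case for CurvPool [11] with a fixed quantile threshold. We also leave open whether partitions consisting almost entirely of pairs can defeat PSA-GNN at densities far from $1/2$, and which conditions on a policy give identification on sparse graphs.

## Appendix Overview

- **Appendix A: Properties of Random Regular Graphs.** We prove the probabilistic statements that define $\mathcal R^*$.
- **Appendix B: Proofs of the Expressivity Results.** We derive Theorems 3 and 4 and Proposition 5.

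## A Properties of Random Regular Graphs

**Conventions.** Throughout, $n$ is large and estimates are uniform in $p\in[\kappa,1-\kappa]$. Implicit constants, and the constant $L$, depend only on $\kappa$; the value of $L$ may change between lines.

We write $\Pr$ for probability in the binomial random graph $G(n,p)$. Conditioning on $G\in\mathcal R$ gives the uniform distribution $\Pr_{\mathcal R}$. By (1) and Stirling's formula,
$$
\Pr(\mathcal R)\sim\sqrt2e^{1/4}\Bigl[\tbinom{n-1}{d}p^dq^{n-1-d}\Bigr]^n=(2\pi pqn)^{-n/2}e^{O(1)}. \tag{2}
$$
A property is *typical* if it fails with $\Pr_{\mathcal R}$-probability $e^{-\Omega(n)}$.

We use a standard consequence of Stirling's formula. A multinomial distribution with $j$ trials and a fixed number $r+1$ of cells, all with probabilities bounded below, has largest point probability $O(j^{-r/2})$.

### A.1 A Fourier Estimate

**Lemma 6.** Split the nodes of $G(M,p)$, with $M$ even, into pairs. Let $D_v$ count the neighbors of $v$ outside its own pair, and let $T_v$ count the pairs contained in $N(v)$. Uniformly over integer vectors $\mathbf a,\mathbf b$,
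$$
\Pr(D=\mathbf a)\le(2\pi pqM)^{-M/2}e^{o(M)},
$$
$$
\Pr(D=\mathbf a,\ T=\mathbf b)\le(2\pi pqM)^{-M/2}(\pi p^2q^2M)^{-M/2}e^{o(M)}.
$$

*Proof.* We prove the second bound. The first follows by setting $\eta=0$ below and integrating only over $\theta$.

By Fourier inversion, the probability is at most the average of
$$\Bigl|\mathbb E\exp\Bigl(i\sum_v(\theta_vD_v+\eta_vT_v)\Bigr)\Bigr|$$
over $(\theta,\eta)\in(\mathbb R/2\pi\mathbb Z)^{2M}$. The expectation is a product with one factor $\varphi=\mathbb Ee^{i\Phi(z)}$ for every two pairs $\{a,a'\}$ and $\{b,b'\}$. Here $z$ consists of the four edge indicators between them, and
$$
\Phi(z)=\sum_{x,y}(\theta_x+\theta_y)z_{xy}+\sum_x\eta_xz_{xb}z_{xb'}+\sum_y\eta_yz_{ay}z_{a'y},
$$
with $x\in\{a,a'\}$ and $y\in\{b,b'\}$. For an independent copy $z'$ of $z$,
$$
1-|\varphi|^2=\mathbb E\bigl[1-\cos(\Phi(z)-\Phi(z'))\bigr]. \tag{3}
$$

**Localization.** Let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. Keeping only $z'=0$ in (3) gives $1-|\varphi|^2=\Omega(\sum_z\|\Phi(z)\|^2)$. Each of the eight coefficients of $\Phi$ is a signed sum of at most three values of $\Phi$. The integrand is therefore at most $e^{-\Omega(W)}$, where
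$$
W=\sum_{\substack{x<y\\ \text{in different pairs}}}\|\theta_x+\theta_y\|^2+(M/2-1)\sum_x\|\eta_x\|^2 .
$$
The region $W>M^{3/2}$ contributes $e^{-\Omega(M^{3/2})}$, which is negligible.

Suppose $W\le M^{3/2}$. Then $\sum_{x,y}\|\theta_x+\theta_y\|^2=O(M^{3/2})$, with the sum over all $x,y$. Hence some $\tau=-\theta_y$ satisfies $\sum_x\|\theta_x-\tau\|^2=O(\sqrt M)$. Averaging
$$\|2\tau\|^2\le3\bigl(\|\theta_x+\theta_{x'}\|^2+\|\theta_x-\tau\|^2+\|\theta_{x'}-\tau\|^2\bigr)$$
over $x,x'$ gives $\|2\tau\|^2=O(M^{-1/2})$. So for some $\sigma\in\{0,\pi\}$,
$$\sum_x\bigl(\|\theta_x-\sigma\|^2+\|\eta_x\|^2\bigr)=O(\sqrt M).$$
Shifting all $\theta_x$ by $\pi$ changes no factor, so at the cost of a factor $2$ we may take $\sigma=0$.

Call a pair *small* if its four coordinates lie in $[-M^{-1/8},M^{-1/8}]$. All but $O(M^{3/4})$ pairs are small, so there are $e^{o(M)}$ choices for the set of small pairs. Fix one, covering $M'=M-O(M^{3/4})$ nodes. Bound every factor that involves another pair by $1$.

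**The Gaussian integral.** Between two small pairs we have $\Phi=o(1)$, so (3) gives
$$|\varphi|\le\exp\bigl(-(\tfrac12-o(1))\operatorname{Var}\Phi\bigr).$$
Put $\alpha_x=\theta_x+p\eta_x$, a substitution with Jacobian $1$. Expanding $\Phi$ in the centered variables $z_{xy}-p$ yields
$$
\operatorname{Var}\Phi=pq\sum_{x,y}(\alpha_x+\alpha_y)^2+p^2q^2(\eta_a^2+\eta_{a'}^2+\eta_b^2+\eta_{b'}^2).
$$
Over the $M'$ nodes we have $\sum_{x<y}(\alpha_x+\alpha_y)^2\ge(M'-2)\sum_x\alpha_x^2$. The terms inside pairs total at most $2\sum_x\alpha_x^2$. The variances therefore sum to at least
$$pq(M'-4)\sum_x\alpha_x^2+p^2q^2(M'/2-1)\sum_x\eta_x^2.$$
Integrating over $\mathbb R^{2M'}$ and dividing by $(2\pi)^{2M'}$ gives
$$(2\pi pqM)^{-M'/2}(\pi p^2q^2M)^{-M'/2}e^{o(M)}.$$
Replacing $M'$ by $M$ costs a factor $e^{O(M^{3/4}\log M)}$. ∎

**Lemma 7.** If an event $E$ depends only on the edges meeting a fixed set $U$ with $|U|\le n^{0.95}$, then $\Pr_{\mathcal R}(E)\le e^{o(n)}\Pr(E)$.

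*Proof.* Add at most one node to $U$ so that $M=n-|U|$ is even, and pair up the remaining nodes. Condition on the edges meeting $U$ and the edges inside pairs. Regularity now prescribes the vector $D$ of Lemma 6. Its conditional probability is at most $(2\pi pqM)^{-M/2}e^{o(n)}$, which is $e^{o(n)}\Pr(\mathcal R)$ by (2). ∎

### A.2 Degrees into Sets

Set $\delta=\kappa/8$, $K=\lceil4+8/\delta\rceil$ and $\beta=\kappa/(2K)$.

**Lemma 8.** The following properties are typical.

- **(P1)** If $1\le|S|\le\sqrt n$, each parity of $d_S(v)$ occurs for at least $\kappa n/2$ nodes $v\notin S$.
- **(P2)** If $\sqrt n\le|S|\le n-\sqrt n$, no value of $d_S$ is taken by more than $\beta n$ nodes.
- **(P3)** If $S_1,\dots,S_K$ are disjoint sets of size at least $\sqrt n$, all but at most $2\delta n$ nodes $v$ have a vector $(d_{S_i}(v))_{i\le K}$ shared with no other node.
- **(P4)** If $|S|\ge n^{0.9}$, then $G[S]$ has average degree at least $\kappa|S|/2$.

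*Proof.* **(P1).** In $G(n,p)$ the parities at nodes $v\notin S$ are independent, and each value has probability at least $\kappa$. Apply a Chernoff bound, Lemma 7, and a union bound over the $e^{o(n)}$ sets $S$.

**(P2).** By regularity we may replace $S$ by its complement, so assume $|S|\le n/2$. Fix $S$, a value, and a set $Y$ of more than $\beta n$ nodes that are to take this value. There are at most $n4^n$ choices.

Choose $Z_1\subseteq S$ of size $\lceil\sqrt n\rceil$ and $Z_2\subseteq V\setminus S$ of size $\lfloor n/\log n\rfloor$. Let $Z=Z_1\cup Z_2$ and condition on $G-Z$. The edges from distinct nodes $v\notin Z$ to $Z$ are independent. Each such node has degree $d$ with probability at most $n^{-1/2+o(1)}$. For $v\in Y\setminus Z$, both $d_{Z_1}(v)$ and $d_{Z_2}(v)$ are prescribed, which has probability at most $n^{-3/4+o(1)}$. The product is at most $n^{-n/2-\beta n/4+o(n)}$. Divide by (2) and take the union bound.

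**(P3).** Fix the sets, in at most $(K+1)^n$ ways. Choose $Z_i\subseteq S_i$ of size $\lceil\sqrt n\rceil$, let $Z$ be their union, and condition on $G-Z$. Reveal the edges to $Z$ from the other nodes, one node at a time. Each node repeats an earlier vector with conditional probability at most $Ln^{1-K/4}$.

If fewer than $(1-\delta)n$ vectors occur, there are at least $\delta n-|Z|\ge\delta n/2$ repetitions. This has probability at most
$$2^n(Ln^{1-K/4})^{\delta n/2}\le n^{-n+o(n)},$$
which suffices by (2). Finally, if at least $(1-\delta)n$ vectors occur, then at least $(1-2\delta)n$ of them occur exactly once.

**(P4).** For each $S$, a Chernoff bound gives failure probability $e^{-\Omega(n^{1.8})}$ in $G(n,p)$. Use (2) and a union bound. ∎

### A.3 No Admissible Partition Is Uniform

The *profile* of $v$ is the pair
$$\bigl(d_{C(v)}(v),\ \{\!\{d_C(v):C\in\mathcal P\}\!\}\bigr).$$
A partition is *uniform* in $G$ if all nodes have the same profile.

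**Lemma 9.** Typically, no admissible partition is uniform.

*Proof.* For a given $\mathcal P$, a profile in a $d$-regular graph is specified by one integer and an integer partition of $d$. So there are $e^{O(\sqrt n)}$ candidates for the common profile. The number of partitions with $m$ clusters is at most $\min\{m^n,2^nn^{n-m}\}$.

**Reserving nodes.** Fix $\mathcal P$ and a profile. *Reserve* subsets $Z_1,\dots,Z_j$ of $j$ distinct clusters, let $Z$ be their union, and condition on $G-Z$. For $v\notin Z$, the neighbor counts in all other clusters are now known. The profile thus prescribes the multiset of the remaining $j$ counts. These counts are independent shifted binomial variables, and they are independent across $v$. The probability of any given multiset is bounded as follows.

(i) If every $Z_i$ has size $z$, it is at most $j!\,(L/\sqrt z)^j$.

(ii) If the $Z_i$ are whole clusters of a common size $s$, it is at most $Lj^{-r/2}$, where $r=\min\{s,4\}$.

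To see (ii), reduce the counts modulo $r+1$. Each residue has probability at least $\kappa^4$, by conditioning on all but $r$ of the $s$ edges. Then apply the multinomial bound.

Consider a family of at most $n^{\gamma n+o(n)}$ partitions. Suppose that each has a reservation with $|Z|=o(n)$ for which the above probability is at most $n^{-\rho+o(1)}$. By (2),
$$
\Pr\nolimits_{\mathcal R}(\text{some partition in the family is uniform})\le n^{(\gamma-\rho+1/2+o(1))n}.
$$
It therefore suffices to have $\rho>\gamma+1/2$. In each case below we assume that no earlier case applies.

**Case 1: some cluster has size at least $n^{0.9}$.** Given (P4), uniformity forces every node to have at least $\kappa n^{0.9}/2$ neighbors in its own cluster. We thus need only consider partitions whose clusters are all this large. They have $O(n^{0.1})$ clusters, so $\gamma=0.1$. Reserve $\lfloor n^{0.8}\rfloor$ nodes in each of two clusters. Then (i) gives $\rho=0.8$.

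**Case 2: at least $400$ clusters have size at least $n^{0.01}$.** Reserve $\lceil n^{0.01}\rceil$ nodes in each of $400$ of them. Then $\rho=2$ and $\gamma=1$.

**Case 3: some size $s$ with $4\le s<n^{0.01}$ occurs at least $n^{0.9}$ times.** Reserve $\lceil n^{0.9}\rceil$ such clusters. Then (ii) gives $\rho=1.8$, and $\gamma=1$.

From now on, clusters of size at least four cover $O(n^{0.92})$ nodes.

**Case 4: at least $n^{0.9}$ clusters have size three.** Reserving $\lceil n^{0.9}\rceil$ of them gives $\rho=1.35$. Since $m\ge n/3-o(n)$, we have $\gamma=2/3$.

From now on, clusters of size at least three cover $O(n^{0.92})$ nodes. Let $k$ be the number of clusters of size two, so that $n-m\le k+o(n)$.

**Case 5: $n^{0.9}\le k\le(1-\kappa)n/2$.** If $k\le n/\log n$, reserve all pairs, which gives $\rho=0.9$ and $\gamma=0$. Otherwise reserve $\lfloor n/\log n\rfloor$ pairs, which gives $\rho=1$ and $\gamma=(1-\kappa)/2$.

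**Case 6: $k<n^{0.9}$.** The union $U$ of the non-singleton clusters is nonempty and has size $O(n^{0.92})$. There are $e^{o(n)}$ such partitions.

The profile of $v$ determines $f(v)=\sum_C\binom{d_C(v)}2$. For $v\notin U$, these variables are independent and depend only on edges meeting $U$. Fix two nodes in a common cluster. Given all other edges at $v$, the value $f(v)$ is strictly larger when $v$ is adjacent to both than when it is adjacent to neither. Hence no value has probability above $1-\kappa^2$. All these variables agree with probability at most $(1-\kappa^2)^{n-|U|-1}$. Lemma 7 and a union bound finish this case.

**Case 7: $k>(1-\kappa)n/2$.** Admissibility now implies $0.48\le p\le0.52$. Put $M=2k$ and $a=n-M$. There are $(M/e)^{M/2}e^{O(1)}$ pairings of $M$ nodes, so the number of partitions with a given $a$ is at most
$$\binom na(M/e)^{M/2}e^{o(n)}.$$
Fix a partition and a profile. Condition on the edges among the $a$ unpaired nodes, and reveal the rest in three steps.

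1. *Edges between unpaired and paired nodes.* By (ii), all unpaired nodes obtain the required profile with probability at most $(L/n)^a$.
2. *Edges inside pairs.* The profile prescribes that all are present or that all are absent. This has probability at most $\max(p,q)^{M/2}$.
3. *Edges between different pairs.* The profile and the revealed edges now prescribe both vectors $D$ and $T$ of Lemma 6.

Multiply these bounds by the number of partitions and profiles, and divide by (2). Using $(n/M)^{M/2}\le e^{a/2}$, we obtain
$$
\binom na\Bigl(\frac L{\sqrt n}\Bigr)^a\lambda^{-n/2}e^{o(n)},\qquad\text{where }\lambda=\frac{\pi e\,p^2q^2}{\max(p,q)}.
$$
Here a factor $\lambda^{a/2}$ has been absorbed into $L^a$. The sum over $a$ is at most
$$(1+L/\sqrt n)^n\lambda^{-n/2}e^{o(n)}=\lambda^{-n/2}e^{o(n)}.$$
Finally, $\lambda=\pi e\,pq\min(p,q)\ge\pi e\cdot0.48^2\cdot0.52>1.02$. ∎

### A.4 Graphs with the Same Summary

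Let $\mathcal P$ be non-degenerate, with $t=t(\mathcal P)\ge1$. If $t=n-s$, let $U$ be the complement of a largest cluster. Otherwise let $U$ be the union of the non-singleton clusters. In both cases,
$$|U|\le2t,\qquad\text{and }\Sigma(G,\mathcal P)\text{ determines }G-U. \tag{4}$$
There are at most $2n^{2t}$ partitions with a given $t$. Indeed, such a partition is specified either by a forest with $t$ edges, or by $t$ nodes and a partition of them.

**Lemma 10.** For some $c_1=c_1(\kappa)>0$, the following property is typical.

- **(P5)** For every non-degenerate $\mathcal P$, at least $e^{c_1t(\mathcal P)n}$ graphs $H\in\mathcal R$ satisfy $\Sigma(H,\mathcal P)=\Sigma(G,\mathcal P)$.

*Proof.* Fix $\mathcal P$. We choose a union of clusters $X$, disjoint pairs in $X$ that each lie within a cluster, and arbitrary disjoint pairs in $V\setminus X$.

If $s\ge n/3$, let $X$ be a largest cluster. It contains at least $n/7$ disjoint pairs. Its complement has at least $\max\{2,t\}$ nodes, and so contains at least $t/3$ disjoint pairs.

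If $s<n/3$, split the clusters greedily into two groups, each covering at least $n/3$ nodes. There are $\sum_C\lfloor|C|/2\rfloor\ge(n-m)/2\ge t/2$ disjoint pairs within clusters. Let $X$ be the union of a group containing at least $t/4$ of them. Its complement contains at least $n/7$ disjoint pairs.

A *cell* consists of one chosen pair from each side. There are at least $tn/28$ cells. Each spans four potential edges between the two sides, and these edge sets are disjoint. If $t<\sqrt n$, all these edges meet $U$.

A cell is *switchable* if the edges present among its four form a perfect matching. Exchanging this matching for the other one preserves all degrees and the summary. Hence $j$ switchable cells yield $2^j$ graphs in $\mathcal R$ with the same summary.

In $G(n,p)$, cells are switchable independently with probability $2p^2q^2$. So $\Omega(tn)$ of them are switchable, except with probability $e^{-\Omega(tn)}$. Passing to $\Pr_{\mathcal R}$ costs a factor $e^{o(tn)}$, by Lemma 7 if $t<\sqrt n$ and by (2) otherwise. Now sum over the at most $2n^{2t}$ partitions and over $t\ge1$. ∎

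Let $\mathcal R^*$ be the set of graphs in $\mathcal R$ that satisfy (P1)–(P5) and have no uniform admissible partition. It is closed under relabeling, and $|\mathcal R^*|\ge(1-e^{-\Omega(n)})|\mathcal R|$.

## B Proofs of the Expressivity Results

**Assumptions.** As in [1], base layers have 1-WL power, and reductions and readouts may be chosen injective. Precisely, on any finite set of inputs, a base layer can compute any function of a node's state and the multiset of its neighbors' states. Sum aggregation preceded and followed by MLPs has this property [5].

We use one simple fact twice.

**Grouping.** If a set of at least $\kappa n$ nodes is divided into classes of size at most $\beta n$, then it contains $K$ disjoint unions of classes, each of size at least $\sqrt n$. To see this, form the unions greedily. Each uses fewer than $\sqrt n+\beta n$ nodes, and $K(\sqrt n+\beta n)\le\kappa n$.

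### B.1 Proof of Theorem 3(a)

**The colors computed by PSA-GNN.** For $v\in V(\hat G_C)$, let $\chi^0(C,v)$ be its core or halo mark. Define
$$\bar\chi^\ell(v)=\{\!\{\chi^\ell(C,v):C\in\mathcal P,\ v\in V(\hat G_C)\}\!\}$$
and $\chi^{\ell+1}(C,v)=(A,B)$, where
$$
A=\bigl(\chi^\ell(C,v),\{\!\{\chi^\ell(C,u):uv\in E(\hat G_C)\}\!\}\bigr),\qquad B=\bigl(\bar\chi^\ell(v),\{\!\{\bar\chi^\ell(u):u\in N(v)\}\!\}\bigr).
$$
The features of any PSA-GNN after $\ell$ layers are functions of $\chi^\ell$.

Conversely, on all partitioned graphs up to any fixed size, one network computes these colors. Start from one-hot marks. Let the two branches output one-hot codes of $A$ and $B$ in disjoint coordinates, so that their sum encodes $(A,B)$.

We must check that the mean over copies determines the multiset $\bar\chi^{\ell+1}(v)$. The value $B$ is common to all copies, and the mean gives the relative frequency of each value $A$. Every $A$ includes the mark, and exactly one copy is core. The frequency of core values therefore reveals the number of copies, and hence the multiset. The same argument applies to the initial marks.

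An injective DeepSets readout after six layers thus determines
$$I(G,\mathcal P)=\{\!\{\,\{\!\{\chi^6(C,v):v\in V(\hat G_C)\}\!\}:C\in\mathcal P\,\}\!\}.$$

**Breaking symmetry.** Let $G\in\mathcal R^*$ and let $\mathcal P$ be admissible. The color $\chi^1(C,v)$ gives the mark of $v$ and its number $d_C(v)$ of core neighbors. Clusters whose padded subgraph omits $v$ have $d_C(v)=0$. So nodes with equal $\bar\chi^1$ have equal profiles. Since $\mathcal P$ is not uniform, $\bar\chi^1$ is non-constant.

**Refinement.** Each $\bar\chi^{\ell+1}$ refines $\bar\chi^\ell$, and it determines $d_S$ for every union $S$ of $\bar\chi^\ell$-classes. Take a class of $\bar\chi^1$ of size at most $n/2$.

- Some union of $\bar\chi^2$-classes has size in $[\sqrt n,n-\sqrt n]$. Use the chosen class if its size is at least $\sqrt n$, and apply (P1) to it otherwise.
- By (P2), all classes of $\bar\chi^3$ have size at most $\beta n$.
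- By grouping and (P3), all but at most $2\delta n=\kappa n/4$ nodes have a unique $\bar\chi^4$-color.
- Let $u\ne v$. By (P1) with $S=\{u,v\}$, at least $\kappa n/2$ nodes are adjacent to exactly one of $u$ and $v$. One of these has a unique $\bar\chi^4$-color, so $\bar\chi^5(u)\ne\bar\chi^5(v)$.

**Identification.** Suppose $I(H,\mathcal Q)=I(G,\mathcal P)$. Matching core copies gives a bijection $V(G)\to V(H)$ that maps clusters to clusters and preserves $\chi^6(C(v),v)$. It therefore preserves the $\bar\chi^5$-color of each node and the multiset of $\bar\chi^5$-colors of its neighbors. These colors are all distinct, so the bijection is an isomorphism. ∎

### B.2 Proof of Theorem 3(b)

**Upper bound.** A partitioned graph whose summary is isomorphic to $\Sigma(G,\Pi(G))$ can be relabeled to have exactly this summary. By (4), at most $2^{|U|n}\le2^{2tn}$ graphs do so.

**Lower bound.** Property (P5) alone is not enough, because $\Pi$ may partition the switched graphs differently. We instead count all the summaries that any policy could produce.

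Let $\mathcal S_t$ be the set of summaries $\Sigma(G,\mathcal P)$ with $G\in\mathcal R^*$, $\mathcal P$ non-degenerate and $t(\mathcal P)=t$. It is closed under relabeling. For a fixed $\mathcal P$, different summaries come from disjoint sets of graphs, so (P5) gives
$$|\mathcal S_t|\le2n^{2t}e^{-c_1tn}|\mathcal R|.$$

We claim that every $\Sigma\in\mathcal S_t$ has $e^{o(tn)}$ automorphisms. For $t\ge\sqrt n$, the bound $n!$ suffices. Suppose $t<\sqrt n$. Then $U$ is canonically determined by $\mathcal P$, so by (4) every automorphism of $\Sigma$ restricts to an automorphism of $G-U$.

By (P1), for any two nodes of $G-U$, at least $\kappa n/3$ nodes of $G-U$ are adjacent to exactly one of them. A random sample of $\lceil(6/\kappa)\log n\rceil$ nodes of $G-U$ misses all of these with probability at most $n^{-2}$. Hence there is a set of $O(\log n)$ nodes in which all nodes of $G-U$ have distinct neighborhoods. An automorphism of $G-U$ is determined by its values on this set. Thus $|\operatorname{Aut}\Sigma|\le|U|!\,n^{O(\log n)}=e^{o(n)}$, which proves the claim.

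By the orbit–stabilizer theorem, the number of isomorphism types in $\mathcal S_t$ is
$$
\sum_{\Sigma\in\mathcal S_t}\frac{|\operatorname{Aut}\Sigma|}{n!}\le\frac{|\mathcal R|}{n!}\,e^{-(c_1-o(1))tn}.
$$
Now fix $\Pi$. Call such a type *rare* if the graphs $H\in\mathcal R^*$ with $\Sigma(H,\Pi(H))$ of this type represent fewer than $e^{c_1tn/2}$ isomorphism classes. A rare type accounts for at most $n!\,e^{c_1tn/2}$ labeled graphs. All rare types together therefore account for at most
$$|\mathcal R|\sum_{t\ge1}e^{-(c_1/2-o(1))tn}=e^{-\Omega(n)}|\mathcal R|$$
graphs. Every other $G\in\mathcal R^*$ satisfies (b) once $c$ is small enough. ∎

### B.3 Proof of Theorem 3(c)

**At least as expressive.** This is the emulation argument of [1], with padding. The graph branch performs the first stage of IP-GNN. The subgraph branch performs the second, using the marks to ignore halo nodes. Subgraph pooling also ignores halo nodes, and the supergraph readout performs the last stage.

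**Strictly more expressive.** By hypothesis, some $G\in\mathcal R^*$ outside the exceptional set of (b) receives a non-degenerate admissible partition. Part (b) gives at least $e^{ctn}$ pairwise non-isomorphic graphs in $\mathcal R^*$ whose summaries under $\Pi$ are isomorphic. Every IP-GNN is constant on them. Their partitions have the same cluster sizes as $\Pi(G)$, so they are admissible. The network of Appendix B.1 therefore separates them all, and the supergraph readout can emulate its DeepSets readout. ∎

**The policies listed in Section 3.2.** Take $0.48\le p\le0.52$.

- A partition with between $3$ and $n-1$ clusters is non-degenerate by definition.
- CliquePool returns cliques, one of which is maximum. Its largest cluster thus has size between $2$ and $d+1<n-1$.
- On a regular graph, the three degenerate shapes have modularity $0$, $-1/n$ and $-2/n^2$. Positive modularity therefore implies non-degeneracy. It is also attainable on $\mathcal R^*$. By (P4), a neighborhood contains an edge, so there is a triangle. Splitting it off gives modularity $12/(nd)-18/n^2>0$.

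### B.4 Proof of Theorem 4

Let $\mathcal B$ consist of the graphs in $\mathcal R^*$ on which $\Pi$ returns a partition as in the statement. Then $|\mathcal B|\ge e^{-cn}|\mathcal R|$, and we may assume $c\le1$.

**What IP-GNN recovers.** Let $G\in\mathcal B$ and let $C$ be a cluster with $\kappa n\le|C|<n$. Run 1-WL on $G[C]$.

After two rounds, all color classes have size at most $\beta n$. If $|C|\le n-\sqrt n$, this is (P2) with $S=C$. Otherwise, the first round determines $d_{V\setminus C}(v)=d-d_C(v)$. By (P1), the nodes of $C$ where this number is odd form a set to which (P2) applies.

By grouping and (P3), after three rounds at least $h=\lceil\kappa n/2\rceil$ nodes have a color that is unique in $C$. The color histogram after four rounds determines the graph induced on these nodes.

Call two graphs of $\mathcal B$ *alike* if their clusters give the same multiset of four-round histograms. One IP-GNN separates all graphs that are not alike. By the above, each class of alike graphs comes with an $h$-node graph that every member contains as an induced subgraph of a cluster.

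**Counting.** On $\mathcal R$, the output of a Pool-GNN is determined by the isomorphism type of the coarsened graph, weighted by cluster sizes and edge counts. Let $J$ be the largest number of classes of alike graphs that occur with a single such type.

Fix a partition $\mathcal P$ and condition, in $G(n,p)$, on all edges between clusters. This fixes the type. If $G\in\mathcal B$ and $\Pi(G)=\mathcal P$, then some cluster contains an induced copy of one of at most $J$ prescribed $h$-node graphs. This has conditional probability at most $Jn^h(1-\kappa)^{\binom h2}$. Summing over at most $n^n$ partitions gives
$$
e^{-n}\Pr(\mathcal R)\le\Pr(\mathcal B)\le Jn^{2n}(1-\kappa)^{\binom h2}.
$$
By (2), $J\ge e^{\Omega(n^2)}$. Choose $J$ graphs with a common type, no two of them alike. At least $J/n!=e^{\Omega(n^2)}$ of them are pairwise non-isomorphic. ∎

### B.5 Proof of Proposition 5

**(1)** By Appendix B.3, it suffices to show that PSA-GNN separates no additional pairs. IP-GNN separates different shapes by their cluster sizes, so consider two graphs whose partitions have the same shape.

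For either trivial shape, $\chi^\ell(C,v)$ depends only on the mark. The coarsened graph is a single node or is $d$-regular. So PSA-GNN gives both graphs the same output.

For the third shape, let $z$ and $z'$ be the singleton nodes of $G$ and $H$, and suppose no IP-GNN separates the graphs. Then $G-z$ and $H-z'$ have the same stable 1-WL histogram. The degree of a node in these graphs shows whether it is adjacent to the deleted node. Giving $z$ and $z'$ a new common color therefore yields a stable coloring of the disjoint union of $G$ and $H$.

By induction, $\chi^\ell(C,v)$ depends only on this color of $v$ and on whether $C$ is the singleton. The pooled subgraph features thus agree. Both coarsened graphs consist of two nodes joined by $d$ edges, so the outputs agree.

**(2)** In a clique, the states of a node's neighbors are those of the whole cluster with the node's own state removed. The multiset of states after any within-cluster layers is therefore a function of the multiset before them. An injective reduction retains the latter, so Pool-GNN can emulate IP-GNN. For the converse, let the within-cluster layers be the identity.

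**(3)** Either $d\ge n/2$ or $n-1-d\ge n/2$. By Dirac's theorem, either every graph in $\mathcal R_{n,d}$ has a perfect matching or every complement does. Use that matching as the partition. Without padding, all nodes of all these graphs have the same state at every layer.

**(4)** Greedily color $G$ with at most $d^2+1<n$ colors, so that nodes at distance one or two receive different colors. The color classes form a non-trivial partition. Every padded subgraph is a disjoint union of stars with $d$ leaves, and every node has one core copy and $d$ halo copies.

By induction, $\chi^\ell(C,v)$ depends only on the mark. The DeepSets output is therefore determined by the multiset of cluster sizes. This is an integer partition of $n$, so there are $e^{O(\sqrt n)}$ possibilities. ∎
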